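# THE EXACT RATE OF MINIMAX GROUP DELAY COMPENSATION BY STABLE ALL-PASS NETWORKS

Claude

*Autonomous unpublished manuscript*

The group delay of a filter can be flattened by cascading the filter with an all-pass corrector, the corrector and the overall delay being chosen by minimax optimization. This paper determines how fast the ripple decreases with the order of the corrector. For a low-pass band and a stable rational filter with no zeros in the open left half-plane, the least ripple of a stable corrector of order $k$ is $\exp(-\lambda_0k+o(k))$. The exponent is an explicit ratio of complete elliptic integrals. It depends on the filter only through the first pole, or reflected zero, met by an expanding family of curves. The same point fixes the least delay needed for a given ripple, however many sections are used. To leading order, the least order and the least delay are attained together, and the poles of every asymptotically optimal sequence of correctors are distributed along the curve through that point.

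*Key words:* Minimax Optimization, Group Delay Compensation, All-Pass Networks, Rational Approximation, Potential Theory.

## 1. Introduction

Let $\tau_0(x)$ be the group delay of a filter at frequency $x$. The compensation problem on the band $[0,1]$ is

$$\underset{\alpha,\beta,T}{\text{minimize}}\ \max_{0\le x\le1}\Big|\sum_{j=1}^{d}\frac{2\alpha_j}{\alpha_j^2+(x-\beta_j)^2}+\tau_0(x)-T\Big|,\qquad d\le k. \tag{1}$$

Here $-\alpha_j+i\beta_j$ are the poles of a real all-pass corrector, stability requires $\alpha_j>0$, and the overall delay $T$ is free. Charalambous [2, Sections 6.9 and 6.10] posed this problem for a general band and solved a sampled instance with $k=4$. A designer must also choose $k$, and so the following question arises: how much ripple does each further section remove, and how much delay does it cost?

Stability and the freedom in $T$ are both essential to the question. A stable section can only add delay, so the filter's poles cannot be cancelled, and $T$ must tend to infinity as the ripple tends to zero. On the other hand, a large $T$ takes many sections to realize.

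We answer the question for stable rational filters with no zeros in the open left half-plane. These include the Butterworth, Bessel, Chebyshev and elliptic filters. Such a filter determines a number $L_0>1$, defined in (5). If $R_k$ is the infimum in (1), then

$$\lim_{k\to\infty}R_k^{1/k}=\exp\Big(-\pi\,\frac{\mathbf K'-\mathbf E'}{\mathbf E}\Big), \tag{2}$$

where the complete elliptic integrals have modulus $1/L_0$ and primes denote the complementary modulus. The optimal delay is asymptotic to $\pi k/(L_0\mathbf E)$. We also obtain the exponent for a prescribed delay and the limiting distribution of the poles.

The closest earlier work concerns a pure delay, with no filter present. Equal-ripple delay networks go back to Ulbrich and Piloty [10] and Abele [1]. Jawecki and Singh [5] proved equioscillation and stability for best all-pass approximations to a pure delay. In that problem stability comes for free. In (1) it is the constraint that fixes the rate. For a given filter, Osuch and Stander [6] describe a synthesis procedure that reaches a prescribed ripple. We know of no earlier determination of the rate, or of the delay that it requires.

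Several ideas are borrowed. Passing to subharmonic limits in the study of the values taken by a function follows Eremenko and Sodin [3]. Lemma 7 is an order star argument in the sense of [11]. Curves like ours occur for Padé approximants to the exponential [8], and similar elliptic integrals occur in Slepian's asymptotics for band-limited functions [9].

## 2. Notations and assumptions

### 2.1. Notations

We write $z=x+iy$, $\mathbb H=\{y>0\}$, $I=[-1,1]$ and $u^+=\max(u,0)$. The Riesz measure of $u$ is $\Delta u/2\pi$. For $s\in\mathbb H$,

$$P_s(x)=\frac{\operatorname{Im}s}{|x-s|^2},\qquad b_s(z)=\frac{1-z/s}{1-z/\bar s},\qquad G(z,s)=-\log|b_s(z)|.$$

A finite list of points of $\mathbb H$ is *symmetric* if it is invariant under $s\mapsto-\bar s$, multiplicities included.

### 2.2. Assumptions

(a) The filter delay is $\tau_0=\sum_{j=1}^nP_{\zeta_j}$, where $n\ge1$ and $\zeta_1,\dots,\zeta_n$ is a fixed symmetric list. A pole $-\alpha+i\beta$, or a zero $\alpha+i\beta$, with $\alpha>0$ contributes the point $\beta+i\alpha$. Zeros on the imaginary axis contribute nothing.

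(b) A corrector of order $d$ is a symmetric list $z_1,\dots,z_d$ in $\mathbb H$. Its poles are $iz_j$ and its delay is $\tau=2\sum P_{z_j}$.

A *design* is a corrector together with a number $T>0$. Its *ripple* is $R=\max_I|\tau+\tau_0-T|$. We denote by $R_k(T)$ the infimum of $R$ over correctors of order at most $k$, so that $R_k=\inf_TR_k(T)$.

To a design we attach the functions

$$\psi(x)=\int_0^x(\tau+\tau_0-T),\qquad Q(z)=e^{-2iTz}\prod_{j=1}^d b_{z_j}(z)^2\prod_{j=1}^n b_{\zeta_j}(z),$$

$$w(z)=\tfrac12\log|Q(z)|=Ty-\sum_{j=1}^dG(z,z_j)-\tfrac12\sum_{j=1}^nG(z,\zeta_j).$$

On the real axis $Q=e^{2i\psi}$, $w=0$ and $\partial_yw=-\psi'$. In $\mathbb H$, $w$ is subharmonic and $w\le Ty$. The function $\psi$ is odd. The *phase error* $\max_I|\psi|$ is at most $R$, and it is positive because $Q(\zeta_1)=0\ne1$. In a sequence of designs we omit the index.

We use standard potential theory [7], together with the following compactness theorem [4, Theorem 4.1.9]. A sequence of subharmonic functions on a domain that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

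## 3. The comparison function

For $L\ge1$ put

$$f_L(z)=\sqrt{\frac{z^2-L^2}{z^2-1}},\qquad u_L(z)=\operatorname{Im}\int_L^zf_L(s)\,ds\quad(z\in\mathbb H), \tag{3}$$

taking the root with $\operatorname{Re}f_L>0$. Extend $u_L$ continuously to $\mathbb R$, and evenly in $y$ to $\mathbb C$. With elliptic integrals of modulus $1/L$, define

$$\gamma(L)=\int_1^L\sqrt{\frac{L^2-x^2}{x^2-1}}\,dx=L(\mathbf K'-\mathbf E'),\qquad \kappa(L)=\frac1\pi\int_0^1\sqrt{\frac{L^2-x^2}{1-x^2}}\,dx=\frac{L\mathbf E}{\pi}. \tag{4}$$

Thus $u_1=|y|$, $\gamma(1)=0$ and $\kappa(1)=1/\pi$. Let $D_L(x)=1$ for $|x|<L$, and $D_L(x)=1-f_L(x)$ for $|x|>L$.

**Lemma 1.**

(a) *The function $u_L$ is subharmonic. It equals $-\gamma(L)$ on $I$, equals $0$ for real $|x|\ge L$, and is harmonic elsewhere. Its Riesz mass on $I$ is $2\kappa(L)$. Also $\int_{\mathbb R}D_L=2\pi\kappa(L)$.*

(b) *For $L>1$, the zero set $\Gamma_L$ of $u_L$ in $\mathbb H$ is a graph over $(-L,L)$. It divides $\mathbb H$ into the domains $\Omega_L=\{u_L<0\}$ and $\Omega_L'=\{u_L>0\}$.*

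(c) *If $u$ is subharmonic in $\mathbb C$, $u\le|y|$, and $u\le-\gamma(L)$ on $(-1,1)$, then $u\le u_L$.*

(d) *For $z\in\mathbb H$, $u_L(z)$ decreases continuously and strictly from $y$ to $-\infty$ as $L$ increases.*

(e) *The functions $\gamma$, $\kappa$ and $\gamma/\kappa$ are strictly increasing, and $\gamma,\kappa\to\infty$.*

**Proof.** In $\mathbb H$ we have $\partial_xu_L=\operatorname{Im}f_L$ and $\partial_yu_L=\operatorname{Re}f_L>0$. The boundary values of $f_L$ are $\pm i|f_L|$ on $\pm(1,L)$ and are positive on the rest of the axis. This gives the values of $u_L$, its Riesz measure $\pi^{-1}\operatorname{Re}f_L\,dx$, and (b). Since $f_L=1+O(z^{-2})$, the function $u_L-|y|$ is bounded and $\int_{\mathbb R}(1-\operatorname{Re}f_L)=0$. Hence $\int D_L=\int_If_L=2\pi\kappa(L)$.

For (c), apply the extended maximum principle to $u-u_L$, which is bounded above, on the set where $u_L$ is harmonic.

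In $\mathbb H$, $u_L-y$ is the Poisson integral of its nonpositive boundary values. So $u_L\le|y|$, and $u_L(z)\to-\infty$ as $L\to\infty$. Monotonicity follows from (c), and it is strict by the maximum principle in $\mathbb H$.

Finally, $d\gamma/dL=\mathbf K'$ and $d\kappa/dL=\mathbf K/\pi$. Legendre's relation gives $\kappa\,d\gamma/dL-\gamma\,d\kappa/dL=L/2>0$. ∎

By (d), every $\zeta\in\mathbb H$ lies on exactly one curve $\Gamma_{L(\zeta)}$, with $L(\zeta)>1$. The constants of the filter are

$$L_0=\min_jL(\zeta_j),\qquad\gamma_0=\gamma(L_0),\qquad\kappa_0=\kappa(L_0),\qquad\lambda_0=\gamma_0/\kappa_0. \tag{5}$$

### 3.1. Intuitive ideas

The following picture is not used in the proofs. A phase error $e^{-\gamma(L)T}$ on the band forces $Q$ to be close to $1$ throughout $\Omega_L$, and keeping it there takes about $\kappa(L)T$ sections. But $Q(\zeta_j)=0$, and a stable corrector cannot remove this zero. So $\Omega_L$ can grow only until it meets a point $\zeta_j$.

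There are two difficulties. First, the sharp constant comes from $\sqrt Q$, which is branched at the $\zeta_j$; working with $Q$ itself loses a factor of two. Second, one must show that stability costs nothing before the curve reaches a point $\zeta_j$.

## 4. Lower bounds

Let $\omega(z)$ be the harmonic measure of $I$ in $\mathbb H$.

**Lemma 2.** *If the phase error is at most $\epsilon\le1$, then*

$$|1-Q(z)|\le2\epsilon^{\omega(z)}e^{2Ty},\qquad z\in\mathbb H. \tag{6}$$

*If moreover $\epsilon=e^{-gT}$ with $g>0$ fixed, and $0<a<1$ is fixed, then $\max_{[-a,a]}|\psi'|=O(T\epsilon)$ as $T\to\infty$.*

**Proof.** The function $\frac12(1-Q)e^{2iTz}$ is bounded by $1$ in $\mathbb H$ and by $\epsilon$ on $I$. So (6) is the two-constants theorem.

On a half-disc of radius $1/T$ centred in $[-a,a]$ we have $1-\omega=O(1/T)$, and therefore $1-Q=O(\epsilon)$. Since $Q(\bar z)=1/\overline{Q(z)}$, the same bound holds on the whole disc. Cauchy's estimate gives $2|\psi'|=|Q'|=O(T\epsilon)$. ∎

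In the next lemma the constant is independent of $d$, $T$ and $\epsilon$.

**Lemma 3.** *Let the phase error be at most $\epsilon\le1$. Suppose that $\psi$ falls from $\epsilon$ to $-\epsilon$ on each of $M\ge0$ disjoint subintervals of $I$. Then there is a continuous function $V$ on $\mathbb C$, even in $y$, with the following properties.*

(a) *In $\mathbb H$,*

$$\log\sin(\epsilon/2)\le V\le w^++\log2,\qquad e^w\le1+2e^V,\qquad|1-Q|\le4e^{V+w^+}.$$

(b) *If $|1-Q|<1$ throughout an upper half-disc centred in $I$, then $e^V\le|1-Q|+\epsilon$ there.*

(c) *For every nonnegative $\varphi\in C_c^\infty(\mathbb C)$,*

$$\frac1{2\pi}\int V\Delta\varphi\ge2M\min_I\varphi-C(\varphi,n).$$

**Proof.** *The cuts.* Each zero of $Q$ of odd order in $\mathbb H$ is one of the $\zeta_j$. From each such zero draw a path along which $Q$ is real and decreases strictly from $0$. Since $Q$ is an open mapping, the path can always be continued, even through a critical point. There are finitely many critical points, because $Q'/Q$ is rational. The path therefore consists of finitely many analytic arcs, and it either tends to infinity or ends at a real point where $Q=-1$. Such a point is not in $I$, because $|2\psi|\le2<\pi$ there.

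Call these paths, at most $n$ in number, the cuts. On each component of their complement in $\mathbb H$ choose a holomorphic root $\Theta=\sqrt Q$, taking $\Theta=e^{i\psi}$ along $I$. On the cuts $\Theta$ is purely imaginary.

*The function $V$.* Let $m$ be the equilibrium measure of the arc $A=\{e^{i\theta}:|\theta|\le\epsilon\}$, whose capacity is $\sin(\epsilon/2)$. Its potential

$$\Lambda(\xi)=\int\log|\xi-a|\,dm(a)$$

is continuous and satisfies $\Lambda(\bar\xi)=\Lambda(\xi)$. Hence $V=\Lambda\circ\Theta$ is continuous across the cuts. Extend it evenly in $y$.

We have

$$\sin(\epsilon/2)\le e^{\Lambda(\xi)}\le\min(1+|\xi|,\ |1-\xi|+\epsilon).$$

The Bernstein–Walsh inequality for the polynomial $1-\xi$ gives $|1-\xi|\le2e^{\Lambda(\xi)}$. These bounds prove (a). In the half-disc of (b) there are no cuts and $\operatorname{Re}\Theta>0$, so $|1-\Theta|\le|1-Q|$. This proves (b).

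*Proof of* (c). By the symmetry of $m$, $V$ is an average of the even extensions of

$$V_a=\tfrac12\log|\Theta-a|+\tfrac12\log|\Theta-\bar a|,\qquad a=e^{i\theta},\quad|\theta|<\epsilon.$$

It suffices to prove (c) for each $V_a$. This function is continuous across the cuts, and subharmonic away from the cuts, their mirror images and the real axis. Near the ends and junctions of the cuts it is bounded, with gradient $O(r^{-1/2})$ at distance $r$. Those points therefore contribute nothing to Green's formula.

On either side of a cut, $\Theta=\pm it$ with $t$ increasing. By the Cauchy–Riemann equations, the normal derivative of $\log|\Theta-a|$ has the same modulus as the tangential derivative of $\arg(\pm it-a)$. The total variation of $\arg(it-a)$ over $t\in\mathbb R$ is $\pi$. Thus each cut, and each mirror image, carries a Riesz charge of total variation at most $1$.

The ends of the cuts divide $\mathbb R$ into at most $n+1$ intervals. On each of them $\Theta=e^{i\chi}$, where $\chi-\psi$ is constant, and $\Theta$ continues analytically across the interval. The continued function $\log|\Theta-a|-\frac12\log|\Theta|$ is even in $y$. The even extension of $\frac12w$ has charge $-\psi'dx/2\pi$ on the axis. So the even extension of $\log|\Theta-a|$ has on this interval the charge

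$$\sum_{\Theta(x)=a}\delta_x-\frac{\chi'\,dx}{2\pi}, \tag{7}$$

where zeros are counted with multiplicity.

Consider the sawtooth function

$$\beta=\Big\lfloor\frac{\chi-\theta}{2\pi}\Big\rfloor-\frac{\chi-\theta}{2\pi},\qquad|\beta|\le1.$$

Its derivative consists of $-\chi'/2\pi$, a mass $+1$ at each upward crossing of $\theta+2\pi\mathbb Z$ by $\chi$, and a mass $-1$ at each downward crossing. Hence (7) is at least $d\beta+2\sum_{\rm down}\delta_x$. There are at least $M$ downward crossings in $I$. The same holds with $\bar a$ in place of $a$. Integrating $\varphi\,d\beta$ by parts on each interval gives (c), with

$$C(\varphi,n)=\int|\varphi_x(x,0)|\,dx+(4n+2)\max\varphi.\qquad∎$$

**Lemma 4.** *Consider a sequence of designs with phase errors at most $\epsilon\le1$, and with $M$ as in Lemma 3. Let $S\ge T$ be numbers such that*

$$S\to\infty,\qquad S^{-1}\log(1/\epsilon)\to\gamma(L),\qquad L\ge1.$$

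*Then:*

(a) *every $L^1_{\rm loc}(\mathbb H)$ limit $v$ of a subsequence of $w^+/S$ satisfies $v\le u_L^+$ almost everywhere;*

(b) $L\le L_0$;

(c) $\limsup M/S\le\kappa(L)$.

**Proof.** Write $\gamma=\gamma(L)$. The functions $V/S$ and $w^+/S$ are locally uniformly bounded. Any subsequence has a further subsequence along which $V/S\to u$ weak\* in $L^\infty_{\rm loc}(\mathbb C)$, and $w^+/S\to v$ in $L^1_{\rm loc}(\mathbb H)$ and almost everywhere. By Lemma 3(c), $u$ may be taken subharmonic. By Lemma 3(a), $-\gamma\le u\le|y|$.

We claim that $u=-\gamma$ on $(-1,1)$. This is clear if $\gamma=0$. Otherwise fix $x\in(-1,1)$ and $0<\delta<\gamma$. By (6), on a fixed small half-disc about $x$ we eventually have $|1-Q|\le e^{(\delta-\gamma)S}$. Lemma 3(b) gives $u\le\delta-\gamma$ near $x$, which proves the claim. Lemma 1(c) now yields

$$u\le u_L.$$

(a) At a point where $w^+/S\to v>0$, Lemma 3(a) shows that $V/S\to v$. By dominated convergence, $u=v$ almost everywhere on $\{v>0\}$. Hence $v\le u^+\le u_L^+$.

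(b) Suppose $L>L_0$. Then $u_L\le-c<0$ on a closed disc $B\subset\mathbb H$ centred at some $\zeta_j$, and $v=0$ on $B$. The sub-mean inequality and Lemma 3(a) give

$$0=\log|1-Q(\zeta_j)|\le\log4+\frac1{|B|}\int_B(V+w^+).$$

Dividing by $S$ and passing to the limit gives $0\le-c$, a contradiction.

(c) Let $\mu$ and $\mu_L$ be the Riesz measures of $u$ and $u_L$. Lemma 3(c) gives $2\limsup M/S\le\mu(I)$ along the subsequence. Since $u\le u_L$, with equality at each $x\in(-1,1)$, Jensen's formula gives

$$\int_0^\rho\mu\{|z-x|\le t\}\frac{dt}t\le\int_0^\rho\mu_L\{|z-x|\le t\}\frac{dt}t.$$

Integrating over $x$ and dividing by $2\rho$, we obtain

$$\mu[-1+\rho,1-\rho]\le\mu_L[-1-\rho,1+\rho].$$

The measure $\mu$ has no atoms, because $u$ is locally bounded. Letting $\rho\to0$ gives $\mu(I)\le\mu_L(I)=2\kappa(L)$. ∎

**Lemma 5.** *Under the hypotheses of Lemma 4 with $S=T$,*

$$\liminf d/T\ge\kappa(L).$$

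*If $d/T\to\kappa(L)$, then $w/T\to u_L^+$ in $L^1_{\rm loc}(\mathbb H)$, and $T^{-1}\sum\delta_{z_j}$ converges vaguely in $\mathbb H$ to the Riesz measure of $u_L^+$. For $L>1$ this measure is $|f_L(z)||dz|/2\pi$ on $\Gamma_L$, and its mass is $\kappa(L)$.*

**Proof.** Take a subsequence on which $d/T\to\kappa_*<\infty$ and $T^{-1}\sum\delta_{z_j}\to\sigma$ vaguely in $\mathbb H$. Put

$$U(z)=\int G(z,s)\,d\sigma(s),\qquad D(x)=\int2P_s(x)\,d\sigma(s).$$

The Green potential of a test function vanishes on $\mathbb R$ and at infinity. Hence $w/T\to y-U$ in distributions, and so in $L^1_{\rm loc}$ by compactness. By Lemma 4(a),

$$H:=U-y+u_L^+\ge0.$$

As $y\to0$, $G(\cdot+iy,s)/y\to2P_s$ in $L^1(\mathbb R)$, with norms at most $2\pi$. Consequently $U(\cdot+iy)/y\to D$ in $L^1(\mathbb R)$. From $H\ge0$ we obtain $D\ge D_L$ almost everywhere on $|x|>1$.

Now $\int_{\mathbb R}\tau=2\pi d$. Also $\int_I\tau=2T+O(1)$, because $|\psi(\pm1)|\le1$. The function $s\mapsto\int_{|x|>1}2P_s$ is continuous and nonnegative in $\mathbb H$. Vague convergence therefore gives

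$$2\pi\kappa_*\ge2+\int_{|x|>1}D\ge2+\int_{|x|>1}D_L=2\pi\kappa(L).$$

If $\kappa_*=\kappa(L)$, then $D=D_L$ almost everywhere on $|x|>1$. The function $H$ is nonnegative and superharmonic in each of $\Omega_L$ and $\Omega_L'$; for $L=1$, use the single domain $\mathbb H$. Each domain contains a half-disc with diameter in $\{|x|>1\}$. If $H$ were not identically zero in one of the domains, Hopf's lemma would give $H\ge cy$ near the centre of that half-disc, with $c>0$. Then $D\ge D_L+c$ on an interval, which is impossible.

Thus $y-U=u_L^+$, whatever the subsequence, and $\sigma$ is the Riesz measure of $u_L^+$. For $L>1$ its density on $\Gamma_L$ is $|\nabla u_L|/2\pi=|f_L|/2\pi$, and its mass is $\int D/2\pi=\int D_L/2\pi=\kappa(L)$. ∎

**Theorem 1.** *Under Assumptions 2.2, every sequence of designs with ripples $R\to0$ satisfies*

$$\liminf\frac{T}{\log(1/R)}\ge\frac1{\gamma_0},\qquad\liminf\frac{d}{\log(1/R)}\ge\frac1{\lambda_0}. \tag{8}$$

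**Proof.** Put $\ell=\log(1/R)$. Suppose that $\ell/T\ge\gamma(L)$ along a subsequence, for some $L>L_0$. Then Lemma 4(b), with $\epsilon=R$ and $S=\ell/\gamma(L)$, gives a contradiction. This proves the first inequality, and shows that $T\to\infty$.

Any subsequence now has a further one on which $\ell/T\to\gamma(L)$, with $1\le L\le L_0$. Along it, Lemmas 5 and 1(e) give

$$\limsup\ell/d\le\gamma(L)/\kappa(L)\le\lambda_0.\qquad∎ \tag{9}$$

## 5. The best correctors

Let $e_k(T)$ be the infimum of the phase error over correctors of order at most $k$. Clearly $|e_k(T)-e_k(T')|\le|T-T'|$.

**Lemma 6.** *If $\epsilon=e_k(T)\le1$, the infimum is attained by a corrector of some order $d\le k$. Its function $\psi$ takes the values $\pm\epsilon$ alternately at $2d+2$ points of $I$. If $d<k$, the points can be chosen so that the first value is $-\epsilon$.*

**Proof.** Take a minimizing sequence of fixed order whose points converge in $\overline{\mathbb H}\cup\{\infty\}$. No limit lies in $(-1,1)$. Otherwise $\psi$ would rise by nearly $2\pi$ on an arbitrarily short subinterval of $I$. For points tending to any other boundary point, $P_s\to0$ locally uniformly in $(-1,1)$. The remaining limits form an optimal corrector.

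Let $p$ be the real polynomial with zeros $iz_j$ and $p(0)=1$. The phase of the corrector is $2\arg p(ix)$. Perturb $p$ to

$$(1+\eta cs)p(s)+\eta q(s),$$

where $q$ is real of degree at most $d$, $c\ge0$, and $c=0$ if $d=k$. For small $\eta>0$ this polynomial again defines a stable corrector of order at most $k$. Uniformly on $I$, the change in $\psi$ is

$$2\eta\,\frac{cx|p(ix)|^2+\operatorname{Im}\big(q(ix)p(-ix)\big)}{|p(ix)|^2}+O(\eta^2). \tag{10}$$

Since $p(s)$ and $p(-s)$ are coprime, the map $q\mapsto\operatorname{Im}(q(ix)p(-ix))$ has kernel $\mathbb Rp$. It is therefore onto the odd polynomials of degree at most $2d-1$. So any such polynomial can be the numerator in (10). If $d<k$, so can any odd polynomial of degree $2d+1$ with positive leading coefficient.

Divide the points of $(0,1]$ where $|\psi|=\epsilon$ into $N$ consecutive groups of alternating sign, separated by $\xi_1,\dots,\xi_{N-1}$. One of the polynomials $\pm x\prod_j(x^2-\xi_j^2)$ has sign opposite to $\psi$ on every group. By optimality, it is not an available numerator. Hence $N\ge d+1$. Moreover, if $d<k$ and $N=d+1$, the last group is positive.

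Thus, when $d<k$, we can select $d+1$ alternating points ending with the value $+\epsilon$. Reflection in the origin completes the proof. ∎

The last clause says that an optimal corrector which leaves a section unused must have $d+1$ rises. The next lemma is used to exclude this.

**Lemma 7.** *Suppose that each $\zeta_j$ is the centre of a closed disc in $\mathbb H$ on whose boundary $w>0$. Then, for any real $c$, there are at most $d$ real points with $\psi(x)=c$ and $\psi'(x)>0$.*

**Proof.** Since $G(z,s)\le2y\operatorname{Im}s/|z-s|^2$, we have $w>0$ at all sufficiently distant points of $\mathbb H$. By the maximum principle, each component of $\{w>0\}\cap\mathbb H$ is unbounded. Join the boundary of each disc to infinity by a path in this set.

Remove the discs and paths from $\overline{\mathbb H}$, and let $Y$ be the remaining component that contains $\mathbb R$. On $Y$ there is a single-valued root $\Theta=\sqrt Q$ equal to $e^{i\psi}$ on $\mathbb R$. It has at most $d$ zeros.

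The open set $X=Y\cap\mathbb H\cap\{w<0\}$ is bounded, and $|\Theta|=1$ on its boundary. By the argument principle, $\Theta$ takes each value in the unit disc at most $d$ times in $X$.

At a real point with $\psi=c$ and $\psi'>0$, the map $\Theta$ is locally conformal and $\partial_yw<0$. So, for $\rho<1$ close to $1$, the value $\rho e^{ic}$ has a preimage in $X$ near each such point. ∎

**Lemma 8.** *Consider a sequence of pairs $(k,T)$ with $T\to\infty$ and $e_k(T)\le1$. Suppose that*

$$T^{-1}\log(1/e_k(T))\to\gamma(L),\qquad1\le L<L_0.$$

*Then $k/T\to\kappa(L)$.*

**Proof.** Use the optimal correctors of Lemma 6, with $\epsilon=e_k(T)$. They have $M\ge d$. By Lemmas 4(c) and 5, $d/T\to\kappa(L)$ and $w/T\to u_L^+$. It remains to prove that eventually $d=k$.

Fix $\zeta=\zeta_j$. Since $L<L_0$, $u_L$ is positive and harmonic near a closed disc $\{|z-\zeta|\le2\rho_0\}\subset\mathbb H$. Let $\nu$ be the Riesz measure of $w/T$ restricted to this disc. By Lemma 5, its mass $\|\nu\|$ tends to zero. In the interior of the disc write

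$$w(z)/T=h(z)+\int\log|z-s|\,d\nu(s).$$

The harmonic functions $h$ converge to $u_L$ in $L^1$, hence uniformly for $|z-\zeta|\le\rho_0$.

On the circle $|z-\zeta|=\rho$ the integral is at least

$$\int\log\big|\rho-|s-\zeta|\big|\,d\nu(s).$$

The mean of this expression over $0<\rho<\rho_0$ is at least $-C\|\nu\|$, where $C$ depends only on $\rho_0$. Consequently $w>0$ on some such circle for all large $T$, and Lemma 7 applies.

If $d<k$, Lemma 6 gives $d+1$ rises of $\psi$ from $-\epsilon$ to $\epsilon$. A noncritical value $c\in(-\epsilon,\epsilon)$ of $\psi|_I$ is then taken at $d+1$ points with $\psi'>0$. This contradicts Lemma 7. ∎

To apply Lemma 8 we need a rough starting design.

**Lemma 9.** *For every sufficiently large $T$ there is a corrector, of some order, with phase error less than $1$.*

**Proof.** The function $\phi_0(x)=\int_0^x\tau_0$ is odd, bounded and uniformly continuous. Fix $\eta>0$ so that its Poisson integral at $x+i\eta$ differs from $\phi_0(x)$ by less than $1/3$ on $I$.

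For large $T$ the function $\Phi(t)=Tt-\phi_0(t)$ is increasing. Define $t_j$ by $\Phi(t_j)=(2j+1)\pi$, and use the symmetric list $t_j+i\eta$, $-N\le j<N$. The phase of this corrector is

$$\sum_j2\arctan\frac{x-t_j}{\eta}.$$

This is the Poisson integral at $x+i\eta$ of the function $\Phi$, rounded to the nearest multiple of $2\pi$ and truncated at $\pm2\pi N$.

As $N\to\infty$, the Poisson integral of the truncation of $Tt$ tends to $Tx$, uniformly on $I$. By bounded convergence, the phase tends uniformly to $Tx$ plus the Poisson integral of $-\phi_0+\varsigma\circ\Phi$. Here $\varsigma$ is the rounding error, a bounded periodic function of mean zero.

As $T\to\infty$, $\varsigma\circ\Phi\to0$ weak\* in $L^\infty(\mathbb R)$. Its Poisson integral at height $\eta$ therefore tends to zero uniformly on $I$. Choose first $T$, and then $N$, sufficiently large. ∎

**Theorem 2.** *Under Assumptions 2.2, let $1<L_1<L_0$. If $T\to\infty$ and $\liminf k/T>\kappa(L_1)$, then eventually*

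$$R_k(T)\le e^{-\gamma(L_1)T}.$$

**Proof.** We first prove this bound for $e_k(T)$. Suppose it fails along a subsequence. By Lemma 9 there are numbers $T'\le T$, tending slowly to infinity, with $e_k(T')<1$. If $e_k(T)\le1$, put $T''=T$. Otherwise, use continuity to choose $T''\in[T',T]$ with $e_k(T'')=1$. In either case

$$e^{-\gamma(L_1)T''}<e_k(T'')\le1.$$

Along a further subsequence, Lemma 8 applies to $(k,T'')$ with some $L\le L_1$. It gives $k/T''\to\kappa(L)\le\kappa(L_1)$. This is impossible, since $k/T''\ge k/T$.

To pass to the ripple, choose $a>1$ so close to $1$ that $u_{L_1}(\zeta_j/a)>0$ for all $j$ and $\liminf k/(aT)>\kappa(L_1)$. Apply the bound just proved to the filter with points $\zeta_j/a$ and to the delay $aT$. By Lemma 2, the resulting function $\tilde\psi$ satisfies

$$\tilde\psi'=O\big(Te^{-\gamma(L_1)aT}\big)\quad\text{on }[-1/a,1/a].$$

Multiplying the points of this corrector by $a$ gives a design for the original filter, with delay $T$ and $\psi(x)=\tilde\psi(x/a)$. Its ripple is eventually below $e^{-\gamma(L_1)T}$. ∎

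**Theorem 3.** *Under Assumptions 2.2, with the constants (5), the following hold.*

(a) *As $k\to\infty$, both $R_k^{1/k}$ and $R_k(k/\kappa_0)^{1/k}$ tend to $e^{-\lambda_0}$. In particular (2) holds, and one sequence of designs attains both bounds in (8).*

(b) *With no restriction on the order, $\big(\inf_kR_k(T)\big)^{1/T}\to e^{-\gamma_0}$ as $T\to\infty$.*

(c) *If $T_k/k\to t\in(0,\pi)$, and $L_t$ is defined by $\kappa(L_t)=1/t$, then*

$$\lim_{k\to\infty}\frac1k\log\frac1{R_k(T_k)}=t\,\gamma\big(\min(L_0,L_t)\big). \tag{11}$$

**Proof.** In (c), Theorem 2 applies for every $1<L_1<\min(L_0,L_t)$. Conversely, suppose that $R_k(T_k)<e^{-\gamma(L)T_k}$ infinitely often, for some $L>1$. Lemmas 4(b) and 5, with $\epsilon=e^{-\gamma(L)T_k}$, give $L\le L_0$ and $\kappa(L)\le1/t$. This proves (11).

Taking $t=1/\kappa_0$ and using the second inequality in (8) gives (a). Theorem 2 and the first inequality in (8) give (b). ∎

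For $t\le1/\kappa_0$ the exponent (11) is $t\gamma_0$. The delay is then the limiting resource, and further sections do not improve the exponent. For $t>1/\kappa_0$ the exponent decreases with $t$ and does not involve the filter. That branch is the cost of realizing the delay itself.

**Theorem 4.** *Under Assumptions 2.2, consider any sequence of designs of order $d\le k$, $k\to\infty$, with $R^{1/k}\to e^{-\lambda_0}$. Then $d/k\to1$, $T/k\to1/\kappa_0$, and*

$$\frac1k\sum_{j=1}^d\delta_{z_j}\ \longrightarrow\ \frac{|f_{L_0}(z)|\,|dz|}{2\pi\kappa_0}\ \text{ on }\Gamma_{L_0}$$

*in the sense of weak convergence of measures.*

**Proof.** Put $\ell=\log(1/R)$. On any subsequence with $\ell/T\to\gamma(L)$, inequality (9) gives

$$\lambda_0=\lim\ell/k\le\gamma(L)/\kappa(L)\le\lambda_0.$$

Strict monotonicity forces $L=L_0$. Hence $\ell/T\to\gamma_0$ and $k/T\to\kappa_0$. Since $d\le k$, Lemma 5 gives $d/T\to\kappa_0$ and the vague convergence of the measures. The limit has mass one, so the convergence is weak. ∎

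## 6. Examples

### 6.1. A lightly damped pole in the band

Take a filter with just the poles $-\alpha\pm i\beta$, where $0<\beta<1$ is fixed. The equation for $L_0$ is

$$\gamma(L_0)=\int_0^\alpha\operatorname{Re}f_{L_0}(\beta+iy)\,dy.$$

As $\alpha\to0$ we have $L_0\to1$, and the integrand tends to $1$ uniformly. Therefore $\gamma_0\sim\alpha$ and $\lambda_0\sim\pi\alpha$. Asymptotically, each reduction of the ripple by a factor $e$ costs about $1/(\pi\alpha)$ in order and $1/\alpha$ in delay.

### 6.2. The fourth order Chebyshev filter

The filter compensated in [2] is of fourth order with 0.5 dB ripple. Its points $\zeta_j$ are approximately

$$\pm1.0163+0.1754i,\qquad\pm0.4209+0.4233i.$$

Simpson's rule applied to (3) gives $L(\zeta)\approx1.20$ for the first pair and $L(\zeta)\approx1.34$ for the second. Hence

$$\gamma_0\approx0.33,\qquad\kappa_0\approx0.48,\qquad e^{-\lambda_0}\approx0.50.$$

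On the band $[0,1]$ rad/sec, each unit of order asymptotically halves the ripple and adds about 2.1 sec of delay. The inner pair of poles has no effect on either figure. These numerical values are illustrations only. They do not predict the ripple of the design in [2], which has $k=4$ and samples the band $[0.1,1]$.

## 7. Conclusions

For a low-pass band and a stable rational filter with no zeros in the open left half-plane, the first point $\zeta_j$ met by the curves $\Gamma_L$ governs problem (1) at high accuracy. A ripple $R$ requires order $(1+o(1))\lambda_0^{-1}\log(1/R)$ and delay $(1+o(1))\gamma_0^{-1}\log(1/R)$, and both can be achieved at once. Theorem 4 also suggests starting values for $T$ and for the poles in a numerical minimax method.

The results determine exponents and leave the subexponential factors open. For a sub-band $[w_l,1]$ the upper bounds on the ripple remain valid, but the exact rate has not been determined here.
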